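\documentclass[11pt]{article}

\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\begin{document}

\title{\bf A direct proof of the early-or-late chemotherapy theorem for an additive chemoradiotherapy model of metastasis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A systemic drug can reduce metastatic disease by shrinking the primary tumor before it seeds a colony, or by attacking the colony afterwards. Badri, Salari, Watanabe, and Leder weighed these effects in a discrete-time chemoradiotherapy model with daily and cumulative limits on the drug. Their main theorem assumes that there is no radio-sensitization. It states that the drug should be given as early as possible if its effect on seeding is at least its effect at every distant site, and as late as possible if its effect on seeding is smaller than its effect at every site. We prove both cases at once from one identity, which shows that the stated schedule minimizes every term of the objective. The proof needs no preliminary lemma, dose exchange, or iteration. The same identity shows that the optimal drug schedule is unique unless all these effects are equal, in which case every feasible schedule that uses the full cumulative dose is optimal.
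\end{abstract}

\section{Introduction}

Metastatic colonies are founded by cells that leave a primary tumor, and this seeding continues while the tumor is being treated. In chemoradiotherapy (CRT), radiation acts only on the primary tumor, whereas the drug also reaches the colonies. An early drug dose therefore prevents more seeding, and a late dose finds more colonies to attack. When the total amount of drug is limited, the schedule has to choose between these benefits.

Several studies have examined treatment timing from this point of view. Beil and Wein \cite{beil} compared the cure probabilities of different orderings of surgery, chemotherapy, and radiotherapy in a model with metastatic shedding. Benzekry and Hahnfeldt \cite{benzekry} contrasted scheduling objectives defined on the primary tumor with objectives defined on the metastases. Badri, Ramakrishnan, and Leder \cite{brl} optimized radiation fractionation against the production of metastatic cells. For the primary tumor, Salari, Unkelbach, and Bortfeld \cite{salari} determined how the optimal regimen responds to independent drug cell-kill (\emph{additivity}) and to drug-enhanced radiation cell-kill (\emph{radio-sensitization}).

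Badri, Salari, Watanabe, and Leder \cite{bswl} combined the last two approaches in a model with several metastatic sites. Their Theorem~1 gives the optimal drug schedule in closed form in two parameter regimes, provided that there is no radio-sensitization. The only earlier proof known to us is theirs.\footnote{All numbering and comparisons refer to the arXiv version of \cite{bswl}. We have not examined the online supplement to the journal version.} It first establishes a lemma that an optimum uses the full cumulative dose, and rewrites the objective with that lemma. It then transfers drug between two days of a supposed optimum, checks feasibility and the change in the objective, and repeats the transfer until the first days are saturated. The leftover dose and the second regime each require a further transfer argument.

In this work, we instead compare the stated schedule directly with an arbitrary feasible one. For cells seeded on a given day, the logarithmic effect of the drug is a nonnegative combination of two quantities: the total dose, and the dose given on the more effective side of that day. The stated schedule maximizes both, whatever the day. This observation replaces all the steps above and covers the two regimes together. It also identifies every optimal schedule, and so reveals one boundary case in which the theorem of \cite{bswl} holds as a statement of optimality but not of uniqueness.

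The ingredients have precedents. That the objective depends monotonically on the partial sums of the doses, once their total is fixed, is already used in \cite[equation (3.14) and Appendix~D]{bswl} to assess a single transfer. That a greedy allocation maximizes all its partial sums simultaneously is the classical principle behind the continuous knapsack problem \cite{dantzig} and the polymatroid greedy algorithm \cite{edmonds}. Closest in method, Celani and Puliafito \cite[Proposition~11.2]{celani} use the pointwise largest cumulative dose to show that front-loading maximizes the cure probability of a single cell population. Our contribution is to apply this principle term by term to the multi-site objective, in a form that needs no prior knowledge of the total dose and includes the late regime. No result from these works is assumed.

Section~\ref{sec:model} recalls the model. Section~\ref{sec:opt} states the optimization problem and the theorem, Section~\ref{sec:num} gives a brief example, and Section~\ref{sec:conc} concludes. The complete proof is Appendix~\ref{app:proof}.

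\section{Model of treatment and metastatic growth}\label{sec:model}

We use the model and notation of \cite{bswl}. On each day $j\in D=\{1,\dots,N\}$, the patient receives a radiation dose $d_j$ and a drug dose $c_j$. Every sum over $j$ is restricted to $D$, and empty sums are zero.

\subsection{Primary tumor population}

Just before any dose given at time $t\ge0$, the size of the primary tumor is
\begin{equation}\label{eq:X}
X_t^-=X_0\exp\Big(-\sum_{j<t}\big(\alpha d_j+\beta d_j^2+\theta c_j+\psi d_jc_j\big)+\frac{\ln 2}{\tau_d}(t-T_k)^+\Big).
\end{equation}
Here $X_0>0$ is the initial size, $\alpha$ and $\beta$ are the linear-quadratic radiation parameters, $\tau_d>0$ is the doubling time, and $T_k$ is the delay before regrowth. The parameter $\theta\ge0$ measures additivity, and $\psi$ measures radio-sensitization.

\subsection{Metastatic population}

The tumor seeds colonies at a rate proportional to the power $\xi\in[0,1]$ of its size. A colony is founded at site $i\in\{1,\dots,n\}$ with probability $p_i$. We take $p_i>0$, since a site with $p_i=0$ can be deleted. The colony grows at rate $\mu_i$, which the drug lowers by $\omega_ic_j$ on day $j$, where $\omega_i>0$.

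With seeding during treatment evaluated once per day, the expected metastatic population at a time $T\ge N+1$ is represented, up to a constant factor, by
\begin{equation}\label{eq:F}
F(\vec d,\vec c)=\sum_{i=1}^np_i\left(\sum_{t=0}^{N+1}(X_t^-)^\xi\, e^{\mu_i(T-t)-\omega_i\sum_{j\ge t}c_j}+\int_{N+1}^T(X_s^-)^\xi\, e^{\mu_i(T-s)}\,ds\right).
\end{equation}
This is the objective $f+g$ of \cite[equations (3.5)--(3.8)]{bswl}.

\section{Optimization model and optimal drug schedules}\label{sec:opt}

The scheduling problem is
\begin{equation}\label{eq:P}
\text{minimize } F(\vec d,\vec c)\quad\text{over }\vec d\in\mathcal R\text{ and }\vec c\in\mathbb R^N
\end{equation}
subject to
\begin{equation}\label{eq:C}
0\le c_j\le c_{\max}\quad(j\in D),\qquad \sum_{j\in D}c_j\le C_{\max}.
\end{equation}
In \cite{bswl}, the set $\mathcal R$ of admissible radiation vectors is defined by daily dose limits, upper bounds on the biologically equivalent dose in normal tissues, and a lower bound on that dose in the tumor. None of these constraints involves $\vec c$, and nothing else about $\mathcal R$ will be needed.

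We call a drug vector \emph{feasible} if it satisfies \eqref{eq:C}. As in \cite[Appendix~A]{bswl}, the cumulative limit is taken to be restrictive: $0<C_{\max}<Nc_{\max}$. Put
\[
k=\lfloor C_{\max}/c_{\max}\rfloor,\qquad r=C_{\max}-kc_{\max},
\]
so that $0\le k<N$ and $0\le r<c_{\max}$.

\begin{theorem}[{Theorem 1 of \cite{bswl}, with all optimal schedules identified}]\label{thm:main}
Suppose that $\psi=0$ and that one of the following conditions holds, and define $\vec c^{\,*}$ accordingly.
\begin{enumerate}
\item If $\theta\xi\ge\max_i\omega_i$, let $\vec c^{\,*}=(\underbrace{c_{\max},\dots,c_{\max}}_{k},r,0,\dots,0)$.
\item If $\theta\xi\le\min_i\omega_i$, let $\vec c^{\,*}=(0,\dots,0,r,\underbrace{c_{\max},\dots,c_{\max}}_{k})$.
\end{enumerate}
Then, for every radiation vector $\vec d$, the vector $\vec c^{\,*}$ minimizes $F(\vec d,\cdot)$ over the feasible drug vectors.

If $\omega_i\ne\theta\xi$ for some $i$, it is the only minimizer, and hence it is the drug vector of every optimal solution of \eqref{eq:P}--\eqref{eq:C}. If $\omega_i=\theta\xi$ for all $i$, the minimizers are exactly the feasible vectors with total dose $C_{\max}$.
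\end{theorem}

Appendix~\ref{app:proof} contains the proof. Three comments relate the statement to \cite{bswl}.

\begin{remark}
The second regime is stated in \cite{bswl} with the strict inequality $\theta\xi<\min_i\omega_i$, so the optimum there is always unique. The first regime of \cite{bswl} includes the tie $\omega_1=\dots=\omega_n=\theta\xi$. At this tie the timing of the drug has no effect on $F$, so for $N\ge2$ the early schedule is one optimum among many. The exception to uniqueness in Theorem~\ref{thm:main} is therefore necessary.
\end{remark}

\begin{remark}
In the two regimes, the fact that an optimum uses the full cumulative dose \cite[Lemma~1]{bswl} is now a consequence of the theorem rather than a step in its proof. The same is true, away from the tie, of the monotonicity of the optimal drug doses \cite[Lemma~2]{bswl}.
\end{remark}

\begin{remark}
If $C_{\max}\ge Nc_{\max}$, the cumulative limit is redundant. After replacing $C_{\max}$ by $Nc_{\max}$, the proof applies unchanged with $k=N$ and $\vec c^{\,*}=(c_{\max},\dots,c_{\max})$.
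\end{remark}

\section{Numerical example}\label{sec:num}

For cervical cancer, the baseline values in \cite{bswl} are $N=25$, $c_{\max}=1{,}000$ mg/m$^2$, $C_{\max}=8{,}000$ mg/m$^2$, $\xi=2/3$, and $\omega_i=\theta>0$ at all sites, with time measured in days. When $\psi=0$, the second regime applies. The unique optimal drug schedule gives $1{,}000$ mg/m$^2$ on each of days $18,\dots,25$, whatever the radiation schedule. Changing $\xi$ to $1$ produces the tie, and then every feasible way of giving $8{,}000$ mg/m$^2$ is optimal.

\section{Conclusion}\label{sec:conc}

In the two regimes of Theorem~\ref{thm:main}, there is no trade-off between sites or between seeding days, because one drug schedule is best for each of them separately. This is why the theorem can be proved by a single comparison, and why the radiation doses, growth rates, and site probabilities do not affect the optimal drug schedule. Like the original theorem, the result concerns the day-by-day objective \eqref{eq:F}. It makes no claim about radio-sensitizing drugs ($\psi>0$) or about the mixed regime $\min_i\omega_i<\theta\xi<\max_i\omega_i$, which are treated by dynamic programming in \cite{bswl}.

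\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:proof}

\begin{proof}
Fix $\vec d$. Since $\psi=0$, the drug enters $(X_t^-)^\xi$ only through the factor $e^{-\theta\xi\sum_{j<t}c_j}$. This factor is the same for all $t\ge N+1$, so the integral in \eqref{eq:F} can be merged with the term $t=N+1$. Thus
\[
F(\vec d,\vec c)=\sum_{i=1}^n\sum_{t=0}^{N+1}A_{it}\,e^{-E_{it}(\vec c)},
\qquad
E_{it}(\vec c)=\theta\xi\sum_{j<t}c_j+\omega_i\sum_{j\ge t}c_j,
\]
with coefficients $A_{it}>0$ that do not depend on $\vec c$.

Write $c(B)=\sum_{j\in B}c_j$. Let $B_t$ be the block of days with the larger coefficient in $E_{it}$, namely $\{j\in D:j<t\}$ in case~1 and $\{j\in D:j\ge t\}$ in case~2. In both cases,
\begin{equation}\label{eq:key}
E_{it}(\vec c)=\min\{\theta\xi,\omega_i\}\;c(D)+|\theta\xi-\omega_i|\;c(B_t).
\end{equation}
The vector $\vec c^{\,*}$ is feasible and has total dose $C_{\max}$. It gives $c_{\max}$ on every day of $B_t$ if $|B_t|\le k$, and it gives all of $C_{\max}$ within $B_t$ otherwise. By \eqref{eq:C}, every feasible $\vec c$ therefore satisfies
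\begin{equation}\label{eq:dom}
c(D)\le c^*(D)\qquad\text{and}\qquad c(B_t)\le c^*(B_t).
\end{equation}
Hence $E_{it}(\vec c)\le E_{it}(\vec c^{\,*})$ for all $i$ and $t$, and so $F(\vec d,\vec c)\ge F(\vec d,\vec c^{\,*})$.

Equality holds exactly when $E_{it}(\vec c)=E_{it}(\vec c^{\,*})$ for all $i$ and $t$. If some $\omega_i\ne\theta\xi$, then by \eqref{eq:key} and \eqref{eq:dom} this forces $c(B_t)=c^*(B_t)$ for all $t$. Since $B_j$ and $B_{j+1}$ differ in the single day $j$, we get $c_j=c_j^*$ for every $j\in D$. If all $\omega_i=\theta\xi$, then $E_{it}(\vec c)=\omega_i\,c(D)$, and equality holds exactly when $c(D)=C_{\max}$.

Finally, the constraints on $\vec d$ and $\vec c$ are separate, so the drug vector of any optimal pair $(\vec d,\vec c)$ minimizes $F(\vec d,\cdot)$. This gives the assertion about \eqref{eq:P}--\eqref{eq:C}.
\end{proof}

\end{document}
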